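\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\claw}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\cpr}{\stackrel{P}{\longrightarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Weighted Change-Point Tests via Exchangeability]
{Power of Weighted Change-Point Tests: A Short Proof via Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the limit theorems of Dehling, Vuk and Wendler for weighted U-statistic change-point tests under local alternatives. The test process has exchangeable increments on each side of the change-point. One maximal inequality therefore reduces its weighted maxima to second moments at single time points. The same argument covers small changes in the interior of the sample and early changes of fixed height, and it does not presuppose the limit theorem under the null hypothesis.
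\end{abstract}

\maketitle

\section{Introduction}

In this paper, we simplify the asymptotic theory that describes how the power of a weighted change-point test depends on the time of the change. The observations $X_1,\dots,X_n$ consist of i.i.d.\ noise and a signal with a single jump, of height $\Delta_n$ at time $k_n^*$. The tests are based on maxima of
\[
 G_n^\gamma(k)=\frac{1}{n^{3/2}\big(\frac kn(1-\frac kn)\big)^\gamma}
 \sum_{i=1}^k\sum_{j=k+1}^n g(X_j-X_i),\qquad 1\le k<n,
\]
with an odd function $g$ and $0\le\gamma<\frac12$. \citet{DVW} found the limit distributions for a jump of order $n^{-1/2}$ in the interior of the sample, and for a fixed jump close to its beginning. In the latter case, for $\gamma>0$, the limit is the maximum of a constant and the null limit (Theorem~\ref{thm:3} below). The asymptotic power thus jumps from the level of the test to one.

Under the null hypothesis, the theory of these statistics is presented in \citet{CH}, and \citet{CSW} proved weighted approximations under weaker moment conditions. Unweighted tests were studied by \citet{Sz} under contiguous alternatives, and by \citet{F94} under local alternatives that include early changes. For symmetric kernels, \citet{DVoW} recently treated local alternatives by means of the Hoeffding decomposition. The only proof of the theorems below that we know of is that of \citet{DVW}. It quotes the weighted limit theorem under the null hypothesis and splits the random effect of the jump into three Hoeffding components. These are bounded one at a time, on each side of the change-point and for each alternative, by the inequalities of H\'ajek--R\'enyi, Chebyshev, Kolmogorov and Doob.

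In the present paper, one inequality (Lemma~\ref{lem:max}) and one variance bound replace all these estimates. The same inequality yields the null limit theorem, so that we quote only Doob's inequality, Donsker's theorem in its almost sure form, and the H\"older continuity of Brownian paths. The devices we use are classical. \citet{P} wrote the Wilcoxon change-point statistic as a partial sum of row sums. \citet{Sen} and \citet{Ser} used the martingale structure of sampling without replacement to obtain H\'ajek--R\'enyi inequalities, and Lemma~\ref{lem:max} is a two-segment inequality of this kind. Martingale maximal inequalities were applied to weighted change-point estimators by \citet{F01}. A termwise bound similar to our \eqref{eq:L1} occurs in the proof of Lemma~1 of \citet{CSW}. Dyadic blocking and interpolation between norms are standard. Our contribution is the observation that exchangeability within the two segments controls all the terms, under both alternatives.

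We keep the theorem numbers of \citet{DVW}, and all our comments refer to the arXiv version of that paper. Some of its statements need small corrections. Theorem~1 omits two conditions that its proof uses, and it is false without them (Remark~\ref{rem:A1}). Theorem~3 lacks an absolute value, and Theorem~4 must exclude very late changes (Remark~\ref{rem:A2}).

\section{Preliminary remarks and notation}\label{sec:prelim}

Let $(\xi_i)_{i\ge1}$ be i.i.d.\ with mean zero, let $1\le k_n^*<n$, and let
\begin{equation}\label{eq:model}
 X_i=\mu+\Delta_n1_{\{i>k_n^*\}}+\xi_i,\qquad 1\le i\le n.
\end{equation}
The two alternatives are
\begin{align*}
 A_1&:\quad k_n^*=[\tau^*n]\ \text{ with }\tau^*\in(0,1),\qquad \Delta_n=c/\sqrt n;\\
 A_2&:\quad k_n^*/n^\kappa\to c\in[0,\infty)\ \text{ with }\kappa=\tfrac{1-2\gamma}{2(1-\gamma)},
 \qquad \Delta_n\equiv\Delta.
\end{align*}
We abbreviate $m=k_n^*$ and $\tau_n=m/n$. Under $A_2$,
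\begin{equation}\label{eq:scale}
 \tau_n\to0\qquad\text{and}\qquad
 \sqrt n\,\tau_n^{1-\gamma}=(m/n^\kappa)^{1-\gamma}\to c^{1-\gamma}.
\end{equation}

The effect of the jump is described by the kernel $h(x,y)=g(y-x+\Delta_n)-g(y-x)$, which depends on $n$ under $A_1$. Throughout, $g$ is odd and measurable, $\E g(\xi_2-\xi_1)^2<\infty$, and the mean
\[
 u=u(\Delta_n)=\E h(\xi_1,\xi_2)
\]
exists as a real number. We set
\[
 g_1(x)=\E g(\xi_1-x),\qquad h_1(x)=\E h(x,\xi_1)-u,\qquad h_2(y)=\E h(\xi_1,y)-u,
\]
and $\sigma^2=\E g_1(\xi_1)^2$. Since $g$ is odd, $\E g_1(\xi_1)=0$.

For $\lambda,\tau\in[0,1]$, let $v(\lambda)=\lambda(1-\lambda)$ and $\phi_\tau(\lambda)=\min\{\lambda,\tau\}-\lambda\tau$. Then
\begin{equation}\label{eq:phi}
 0\le\phi_\tau(\lambda)\le\min\{v(\lambda),v(\tau)\},\qquad \phi_\tau(\tau)=v(\tau).
\end{equation}
We write $v_k=v(k/n)$ and
\[
 \|R\|_\gamma=\max_{1\le k<n}|R(k)|/v_k^\gamma .
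\]
Finally, $W^{(0)}$ is a Brownian bridge. The functions $\phi_\tau/v^\gamma$ and $W^{(0)}/v^\gamma$ are given the value $0$ at both endpoints. They are then continuous on $[0,1]$, by \eqref{eq:phi} and Lemma~\ref{lem:holder}.

\section{Small change after a fixed fraction of the sample}

Under $A_1$, the change adds a drift to the Brownian bridge.

\begin{theorem}\label{thm:1}
Let $0\le\gamma<\frac12$, and let the model \eqref{eq:model} satisfy $A_1$. Suppose that $\sqrt n\,u(\Delta_n)\to c_g\in\mathbb R$ and
\begin{equation}\label{eq:cond}
 \Var h_1(\xi_1)+\Var h_2(\xi_1)+\tfrac1n\Var h(\xi_1,\xi_2)\to0.
\end{equation}
Then
\[
 \max_{1\le k<n}G_n^\gamma(k)\claw
 \sup_{0\le\lambda\le1}\frac{\sigma W^{(0)}(\lambda)+c_g\phi_{\tau^*}(\lambda)}{(\lambda(1-\lambda))^\gamma}.
\]
\end{theorem}

Condition \eqref{eq:cond} holds whenever $\E h(\xi_1,\xi_2)^2\to0$. This is the case for the CUSUM kernel $g(x)=x$, where $h\equiv\Delta_n$, $\sigma^2=\Var\xi_1$ and $c_g=c$. It is also the case for the Wilcoxon kernel $g=\frac12\operatorname{sgn}$ if $\xi_1$ has a bounded density $f_\xi$. Here $\E h(\xi_1,\xi_2)^2\le|u|$, $\sigma^2=\frac1{12}$ and $c_g=c\int f_\xi^2$.

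\begin{remark}\label{rem:A1}
(i) \citet{DVW} list only the first term of \eqref{eq:cond} among their assumptions. The proof of their Lemma~6.1 also uses that $\Var h_2(\xi_1)\to0$ and that the degenerate part of $h$ has variance $o(n^{1-2\gamma})$. Together, these three conditions imply \eqref{eq:cond}.

(ii) Neither of the last two terms in \eqref{eq:cond} can be omitted. Let $\xi_1+p$ be Bernoulli with parameter $p\in(0,1)$, and let $c=1$. The ratio $\xi_j/\xi_i$ is a function of $\xi_j-\xi_i\in\{-1,0,1\}$. The points $\Delta_n$ and $1\pm\Delta_n$, $n\ge5$, are positive, distinct and different from $1$. Given numbers $L_n$, we can therefore alter $g(x)=x$ at these points and their negatives so that $g$ stays odd and
\[
 h(\xi_i,\xi_j)=\Delta_n+L_n\xi_j/\xi_i,\qquad n\ge5.
\]
Then $g(\xi_2-\xi_1)$ is bounded, $\sigma>0$, $h_1(\xi_1)=0$ and $c_g=1$. However, $G_n^\gamma(m)$ is the sum of its CUSUM counterpart, which is $O_P(1)$, and
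\[
 T_n=v_m^{-\gamma}L_nn^{-3/2}\Big(\sum_{i\le m}\frac1{\xi_i}\Big)\Big(\sum_{j>m}\xi_j\Big).
\]
Note that $\E(1/\xi_1)=0$ exactly when $p=\frac12$. For $p\ne\frac12$ and $L_n=n^{1/4}$, only the second term of \eqref{eq:cond} fails to vanish, and $T_n/n^{1/4}$ has a nondegenerate centered normal limit. For $p=\frac12$ and $L_n=n$, only the third term fails to vanish, and $T_n/n^{1/2}$ converges in law to a product of two independent nondegenerate centered normal variables. In both cases $\max_kG_n^\gamma(k)$ is not tight.
\end{remark}

\section{Early change of fixed height}

Under $A_2$, the assumptions of Section~\ref{sec:prelim} suffice. We begin with the unweighted statistic.

\begin{theorem}\label{thm:2}
Let $\gamma=0$, and let the model \eqref{eq:model} satisfy $A_2$. Then
\[
 \max_{1\le k<n}|G_n^0(k)|\claw
 \sup_{0\le\lambda\le1}\big|\sigma W^{(0)}(\lambda)+c(1-\lambda)u(\Delta)\big|.
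\]
\end{theorem}

For $\gamma>0$, the drift shrinks to a spike at the origin, where the weighted bridge vanishes.

\begin{theorem}\label{thm:3}
Let $0<\gamma<\frac12$, and let the model \eqref{eq:model} satisfy $A_2$. Then
\[
 \max_{1\le k<n}|G_n^\gamma(k)|\claw\max\big\{c^{1-\gamma}|u(\Delta)|,\,S_\gamma\big\},
 \qquad\text{where }\ S_\gamma=\sup_{0\le\lambda\le1}\frac{\sigma|W^{(0)}(\lambda)|}{(\lambda(1-\lambda))^\gamma}.
\]
\end{theorem}

This yields a threshold for the power. Let $q_\alpha$ be the critical value for the level $\alpha\in(0,1)$, so that $\P(S_\gamma>q_\alpha)=\P(S_\gamma\ge q_\alpha)=\alpha$.

\begin{theorem}\label{thm:4}
Let $0<\gamma<\frac12$, $\sigma>0$, $\Delta_n\equiv\Delta$, $u(\Delta)\ne0$ and $\limsup k_n^*/n<1$. Put $c_\alpha=(q_\alpha/|u(\Delta)|)^{1/(1-\gamma)}$. Then $\P(\max_k|G_n^\gamma(k)|>q_\alpha)$ tends to $1$ if $\liminf k_n^*/n^\kappa>c_\alpha$, and to $\alpha$ if $\limsup k_n^*/n^\kappa<c_\alpha$.
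\end{theorem}

\begin{remark}\label{rem:A2}
(i) The original proofs of Theorems~\ref{thm:2} and \ref{thm:3} use a second moment of $h(\xi_1,\xi_2)$. We need only the first moment, which appears in the limit. In particular, the assumption $\Var h_1(\xi_1)<\infty$ of the original Theorem~2 is unnecessary.

(ii) \citet{DVW} write $u(\Delta)$ in place of $|u(\Delta)|$. The absolute value is needed when $u(\Delta)<0$, since replacing $g$ by $-g$ leaves $|G_n^\gamma|$ unchanged.

(iii) Theorem~\ref{thm:4} needs some restriction on late changes. By time reversal, $k_n^*=n-1$ behaves like $k_n^*=1$ and gives asymptotic power $\alpha$.
\end{remark}

\section{Proofs}

\subsection{Common part of the proofs}

Call a square integrable process $R(0),\dots,R(n)$ an \emph{exchangeable bridge} if $R(0)=R(n)=0$, its first $m$ increments are exchangeable, and its last $n-m$ increments are exchangeable. For such a process, expectation and maximum can be interchanged at the cost of a larger exponent in the weight.

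\begin{lemma}\label{lem:max}
Let $0\le\gamma<\beta\le\frac12$. There is a constant $C$, depending only on $\beta-\gamma$, such that every exchangeable bridge satisfies
\[
 \E\|R\|_\gamma^2\le C\max_{1\le k<n}\frac{\E R(k)^2}{v_k^{2\beta}}.
\]
\end{lemma}

\begin{proof}
Denote the maximum on the right by $M$. By time reversal, it suffices to treat the indices $k\le m$. For $k<m$, the first $k+1$ increments have the same conditional mean given $R(k+1),\dots,R(m)$, and this mean must be $R(k+1)/(k+1)$. Hence $(R(k)/k)_{1\le k\le m}$ is a reverse martingale.

For $j\in\mathbb Z$, let $K_j$ be the set of $k\le m$ with $2^j\le k/(n-k)<2^{j+1}$. If $K_j$ is not empty, let $l$ be its least element. Then, for $k\in K_j$,
\[
 \frac{kv_k^{-\gamma}}{lv_l^{-\gamma}}
 =\Big(\frac kl\Big)^{1-\gamma}\Big(\frac{n-l}{n-k}\Big)^{\gamma}\le2
 \qquad\text{and}\qquad
 v_l\le\min\Big\{\frac l{n-l},\frac{n-l}l\Big\}\le2^{1-|j|}.
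\]
Doob's inequality (Lemma~\ref{lem:doob}) gives
\[
 \E\max_{k\in K_j}\frac{R(k)^2}{v_k^{2\gamma}}
 \le\frac{4l^2}{v_l^{2\gamma}}\,\E\max_{l\le k\le m}\frac{R(k)^2}{k^2}
 \le16\,\frac{\E R(l)^2}{v_l^{2\gamma}}
 \le16M\,4^{(1-|j|)(\beta-\gamma)}.
\]
Now sum over $j$.
\end{proof}

From now on, fix $\beta\in(\gamma,\frac12)$. The kernel $\psi(x,y)=g(y-x)-g_1(x)+g_1(y)$ is antisymmetric and has mean zero in each argument. For $i<j$,
\[
 g(X_j-X_i)=g_1(\xi_i)-g_1(\xi_j)+\psi(\xi_i,\xi_j)+1_{\{i\le m<j\}}h(\xi_i,\xi_j).
\]
We sum over $i\le k<j$. Exactly $n^2\phi_{\tau_n}(k/n)$ of these pairs satisfy $i\le m<j$, so
\begin{equation}\label{eq:dec}
 G_n^\gamma(k)=d_n(k/n)+\frac{B_n(k)+D_n(k)+J_{h-u}(k)}{v_k^\gamma},
 \qquad d_n=\sqrt n\,u\,\frac{\phi_{\tau_n}}{v^\gamma},
\end{equation}
where
\begin{gather*}
 B_n(k)=\frac1{\sqrt n}\Big(\sum_{i\le k}g_1(\xi_i)-\frac kn\sum_{i\le n}g_1(\xi_i)\Big),\\
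 D_n(k)=\frac1{n^{3/2}}\sum_{i\le k}\sum_{j>k}\psi(\xi_i,\xi_j),\qquad
 J_f(k)=\frac1{n^{3/2}}\sum_{i\le k\wedge m}\ \sum_{j>k\vee m}f(\xi_i,\xi_j).
\end{gather*}
For square integrable $f$, all three processes are exchangeable bridges. This is clear for $B_n$. By antisymmetry, the $k$-th increment of $n^{3/2}D_n$ is $\sum_{j\ne k}\psi(\xi_k,\xi_j)$. The $k$-th increment of $n^{3/2}J_f$ is $\sum_{j>m}f(\xi_k,\xi_j)$ for $k\le m$, and $-\sum_{i\le m}f(\xi_i,\xi_k)$ for $k>m$. In each case, permuting the $\xi_i$ within a segment permutes the increments in the same way.

\begin{lemma}\label{lem:rem}
Under the assumptions of any of Theorems~\ref{thm:1}--\ref{thm:3}, $\|D_n\|_\gamma+\|J_{h-u}\|_\gamma\cpr0$.
\end{lemma}

\begin{proof}
For a square integrable kernel $f$ with $\E f(\xi_1,\xi_2)=0$, put $f_1(x)=\E f(x,\xi_1)$, $f_2(y)=\E f(\xi_1,y)$ and
\[
 \rho_n(f)=\E f_1(\xi_1)^2+\E f_2(\xi_1)^2+\tfrac1n\E f(\xi_1,\xi_2)^2.
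\]
Let $i$ and $j$ range over disjoint sets $I,I'\subset\{1,\dots,n\}$. Two different terms $f(\xi_i,\xi_j)$ have covariance $\E f_1(\xi_1)^2$ if they share $i$, $\E f_2(\xi_1)^2$ if they share $j$, and $0$ otherwise. Therefore
\begin{equation}\label{eq:var}
 \E\Big(\sum_{i\in I}\sum_{j\in I'}f(\xi_i,\xi_j)\Big)^2\le|I|\,|I'|\,n\rho_n(f).
\end{equation}
Thus $\E D_n(k)^2\le\rho_n(\psi)v_k$ and, by \eqref{eq:phi},
\[
 \E J_f(k)^2\le\rho_n(f)\phi_{\tau_n}(k/n)\le\rho_n(f)\tau_n^{1-2\beta}v_k^{2\beta}.
\]
Lemma~\ref{lem:max} turns these bounds into
\begin{equation}\label{eq:L2}
 \E\|D_n\|_\gamma^2\le C\rho_n(\psi)=O(1/n),\qquad
 \E\|J_f\|_\gamma^2\le C\rho_n(f)\,\tau_n^{1-2\beta}.
\end{equation}
Under $A_1$, condition \eqref{eq:cond} says that $\rho_n(h-u)\to0$. Under $A_2$, we have $\tau_n\to0$, and $\rho_n(h-u)$ is bounded if $h$ is square integrable. The lemma follows in both cases.

It remains to treat a merely integrable $h$ under $A_2$. Write $h-u=f+r$, with $f$ bounded and centered and $\E|r(\xi_1,\xi_2)|\le\varepsilon$. Then $\E\|J_f\|_\gamma\to0$ by \eqref{eq:L2}. Since $i\le k<j$ implies $v_k\ge i(n-j+1)/n^2$, the triangle inequality gives
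\begin{equation}\label{eq:L1}
 \E\|J_r\|_\gamma\le\varepsilon\,n^{2\gamma-3/2}\sum_{i\le m}i^{-\gamma}\sum_{j>m}(n-j+1)^{-\gamma}
 \le4\varepsilon\sqrt n\,\tau_n^{1-\gamma}.
\end{equation}
By \eqref{eq:scale}, $\limsup\E\|J_{h-u}\|_\gamma\le4\varepsilon c^{1-\gamma}$, and $\varepsilon>0$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:lin}
Copies of the processes $B_n$ and a Brownian bridge $W^{(0)}$ can be defined on one probability space so that $\|B_n-\sigma W^{(0)}(\cdot/n)\|_\gamma\cpr0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:donsker}, we can arrange that $R_n=B_n-\sigma W^{(0)}(\cdot/n)$ satisfies $\|R_n\|_0\to0$ almost surely. Both $B_n$ and $\sigma W^{(0)}(\cdot/n)$ are exchangeable bridges with second moments $\sigma^2v_k$. Lemma~\ref{lem:max}, applied to each of them with the exponents $\beta<\frac12$, shows that $\|R_n\|_\beta=O_P(1)$. Hence
\[
 \|R_n\|_\gamma\le\|R_n\|_0^{1-\gamma/\beta}\,\|R_n\|_\beta^{\gamma/\beta}\cpr0.\qedhere
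\]
\end{proof}

Put $Z=\sigma W^{(0)}/v^\gamma$, and recall that $Z$ is continuous on $[0,1]$ with $Z(0)=0$. Maxima are Lipschitz with respect to the uniform norm. By \eqref{eq:dec}, Lemmas~\ref{lem:rem} and \ref{lem:lin}, and Slutsky's lemma, we may therefore replace $G_n^\gamma(k)$ by $(Z+d_n)(k/n)$ in Theorems~\ref{thm:1}--\ref{thm:3}. We compute the resulting limits path by path.

\subsection{Proof of Theorem \ref{thm:1}}

By \eqref{eq:phi}, and since $\phi_\tau(\lambda)$ is $1$-Lipschitz in $\tau$,
\[
 |\phi_{\tau_n}-\phi_{\tau^*}|\le\min\{v,|\tau_n-\tau^*|\}\le v^\gamma|\tau_n-\tau^*|^{1-\gamma}.
\]
So $Z+d_n$ converges uniformly to the continuous function $Z+c_g\phi_{\tau^*}/v^\gamma$. Its maximum over the points $k/n$ then converges to the supremum of that function.\qed

\subsection{Proof of Theorems \ref{thm:2} and \ref{thm:3}}

By \eqref{eq:phi}, $\phi_{\tau_n}\le v^\gamma v(\tau_n)^{1-\gamma}$, with equality at $\tau_n=m/n$. Hence $|d_n|$ is largest at this point, and by \eqref{eq:scale},
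\[
 a_n:=|d_n(\tau_n)|=\sqrt n\,|u|\,v(\tau_n)^{1-\gamma}\to c^{1-\gamma}|u|.
\]
For $\lambda\ge\tau_n$ we have $d_n(\lambda)=\sqrt n\,\tau_n\,u\,\lambda^{-\gamma}(1-\lambda)^{1-\gamma}$. Fix $\varepsilon\in(0,1)$. By \eqref{eq:scale} again, $d_n\to d$ uniformly on $[\varepsilon,1]$, where $d(\lambda)=c(1-\lambda)u$ if $\gamma=0$, and $d=0$ if $\gamma>0$. As soon as $\tau_n\le\varepsilon$,
\[
 \Big|\max_{1\le k\le\varepsilon n}|(Z+d_n)(k/n)|-a_n\Big|\le\sup_{[0,\varepsilon]}|Z|,
\]
while the maximum over $\varepsilon n<k<n$ converges to $\sup_{[\varepsilon,1]}|Z+d|$. Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain
\[
 \max_{1\le k<n}|(Z+d_n)(k/n)|\to\max\Big\{c^{1-\gamma}|u|,\ \sup_{[0,1]}|Z+d|\Big\}.
\]
For $\gamma>0$ this is Theorem~\ref{thm:3}. For $\gamma=0$ the first entry equals $|Z(0)+d(0)|$ and can be dropped, which gives Theorem~\ref{thm:2}.\qed

\subsection{Proof of Theorem \ref{thm:4}}

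Passing to subsequences, we may assume that $m/n^\kappa\to c\in[0,\infty]$, where $c\ne c_\alpha$. For finite $c$, the claim follows from Theorem~\ref{thm:3}. Let $c=\infty$. Then $m$, $n-m$ and $|d_n(\tau_n)|$ tend to infinity, and \eqref{eq:dec} reads
\[
 G_n^\gamma(m)=d_n(\tau_n)\big(1+H_n/u\big)+O_P(1),
\]
where $H_n$ is the average of $h(\xi_i,\xi_j)-u$ over $i\le m<j$. With $h-u=f+r$ as in the proof of Lemma~\ref{lem:rem}, \eqref{eq:var} gives
\[
 \E|H_n|\le\Big(\frac{n\rho_n(f)}{m(n-m)}\Big)^{1/2}+\varepsilon\to\varepsilon.
\]
Hence $H_n\cpr0$, and $|G_n^\gamma(m)|\to\infty$ in probability.\qed

\section{Auxiliary results from the literature}

\begin{lemma}[Doob's inequality; {\citealp[Chapter~7]{K}}]\label{lem:doob}
If $M_l,\dots,M_m$ is a square integrable reverse martingale, then $\E\max_{l\le k\le m}M_k^2\le4\,\E M_l^2$.
\end{lemma}

\begin{lemma}[Donsker's theorem with Skorokhod's representation; {\citealp[Theorems~8.2 and 6.7]{B}}]\label{lem:donsker}
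Let $Y_1,Y_2,\dots$ be i.i.d.\ with mean zero and variance $\sigma^2<\infty$. Let $V_n\in C[0,1]$ interpolate linearly between the values $V_n(k/n)=n^{-1/2}\sum_{i\le k}Y_i$. On a suitable probability space, there are a Wiener process $W$ and copies of the $V_n$ that converge uniformly to $\sigma W$ almost surely. For these copies, $V_n(\lambda)-\lambda V_n(1)$ converges uniformly to $\sigma W^{(0)}(\lambda)$, where $W^{(0)}(\lambda)=W(\lambda)-\lambda W(1)$.
\end{lemma}

\begin{lemma}[{\citealp[Chapter~13]{K}}]\label{lem:holder}
Almost surely, the paths of $W$, and hence those of $W^{(0)}$, are H\"older continuous on $[0,1]$ of every order less than $\frac12$.
\end{lemma}

\begin{thebibliography}{12}

\bibitem[Billingsley(1999)]{B}
P.~Billingsley.
\newblock \emph{Convergence of Probability Measures}.
\newblock Wiley, New York, second edition, 1999.

\bibitem[Cs\"org\H{o} and Horv\'ath(1997)]{CH}
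M.~Cs\"org\H{o} and L.~Horv\'ath.
\newblock \emph{Limit Theorems in Change-Point Analysis}.
\newblock Wiley, Chichester, 1997.

\bibitem[Cs\"org\H{o} et~al.(2008)]{CSW}
M.~Cs\"org\H{o}, B.~Szyszkowicz, and Q.~Wang.
\newblock Asymptotics of Studentized U-type processes for changepoint problems.
\newblock \emph{Acta Math. Hungar.}, 121(4):333--357, 2008.

\bibitem[Dehling et~al.(2023)]{DVW}
H.~Dehling, K.~Vuk, and M.~Wendler.
\newblock Power of weighted test statistics for structural change in time series.
\newblock arXiv:2302.08795, 2023. Journal version: \emph{Electron. J. Statist.}, 18(1):2208--2240, 2024.

\bibitem[Dehling et~al.(2026)]{DVoW}
H.~Dehling, D.~Vogel, and M.~Wendler.
\newblock First versus full or first versus last: U-statistic change-point tests under fixed and local alternatives.
\newblock arXiv:2602.16789, 2026.

\bibitem[Ferger(1994)]{F94}
D.~Ferger.
\newblock On the power of nonparametric changepoint-tests.
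\newblock \emph{Metrika}, 41:277--292, 1994.

\bibitem[Ferger(2001)]{F01}
D.~Ferger.
\newblock Exponential and polynomial tailbounds for change-point estimators.
\newblock \emph{J. Statist. Plann. Inference}, 92(1--2):73--109, 2001.

\bibitem[Kallenberg(2002)]{K}
O.~Kallenberg.
\newblock \emph{Foundations of Modern Probability}.
\newblock Springer, New York, second edition, 2002.

\bibitem[Pettitt(1979)]{P}
A.~N. Pettitt.
\newblock A non-parametric approach to the change-point problem.
\newblock \emph{J. Roy. Statist. Soc. Ser. C}, 28(2):126--135, 1979.

\bibitem[Sen(1970)]{Sen}
P.~K. Sen.
\newblock The H\'ajek--R\'enyi inequality for sampling from a finite population.
\newblock \emph{Sankhy\=a Ser. A}, 32:181--188, 1970.

\bibitem[Serfling(1974)]{Ser}
R.~J. Serfling.
\newblock Probability inequalities for the sum in sampling without replacement.
\newblock \emph{Ann. Statist.}, 2(1):39--48, 1974.

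\bibitem[Szyszkowicz(1991)]{Sz}
B.~Szyszkowicz.
\newblock Changepoint problems and contiguous alternatives.
\newblock \emph{Statist. Probab. Lett.}, 11(4):299--308, 1991.

\end{thebibliography}

\end{document}
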